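# Capturing Radialness by Deep Nets: A One-Neuron Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sigmoid nets with two hidden layers approximate radial functions on the unit ball of $\mathbb R^d$ at a rate independent of $d$. The linear deep-net-operator of Cao and Lin uses $3d$ first-layer neurons for this purpose. This paper asks how many are needed. We show that $d+1$ neurons suffice, while $d$ neurons leave the net subject to the curse of dimensionality. To approximate $\cos(N|x|^2)$ within $1/4$, a second layer of width $64N$ is enough in the former case. In the latter case the width must be at least of order $(N/\log N)^{\lceil d/2\rceil-1}$, with no restriction on any weight and with arbitrary continuous activations in the second layer. For linear operators whose first-layer weights are bounded and uniformly independent, we find the exact order on the radial Lipschitz class of exponent $\alpha$. With $n$ second-layer neurons, removing one first-layer neuron changes it from $n^{-\alpha}$ to $n^{-\alpha/d}$.

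## 1. Introduction

A standard explanation for the power of depth is that the early layers of a deep net extract a data feature, so that the later layers face a problem of low dimension. Radialness is the model case. One hidden layer approximates $|x|^2$ and the next approximates a univariate profile, whereas shallow nets provably cannot do as well [2, 6, 8, 13, 14]. Cao and Lin [3] turned this mechanism into a linear deep-net-operator (DNO) and used its approximation rates to qualify radialness and smoothness. Their operator has $3d$ neurons in the first hidden layer, whatever the required accuracy.

The purpose of this paper is to find the least first-layer width at which a deep sigmoid net captures radialness. Three observations locate the difficulty. First, a net with fewer than $d$ first-layer neurons is constant in some direction, while $d$ neurons already give universal approximation. At width $d$ the question therefore concerns rates. Second, the radial Lipschitz class has the metric entropy of a univariate class, so comparing capacities cannot produce a rate that deteriorates with $d$. Third, the square gate in [3, 6] relies on large weights and cancellation. A meaningful lower bound must allow both.

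We prove that the least width is $d+1$. On the constructive side, a first layer whose weights form a regular simplex yields a DNO with the best possible linear rate. Our main result is the converse, that nets with $d$ first-layer neurons suffer from the curse of dimensionality for every choice of weights. With unrestricted weights this identifies the threshold for DNOs when $d\ge3$ and for trained nets when $d\ge5$. The proof also gives the exact order of linear approximation of radial functions by shallow sigmoid nets, and shows that they gain nothing in order from radialness.

Section 2 gives the definitions and reviews earlier work. Section 3 constructs the DNO, and Section 4 states the lower bounds. Section 5 establishes the dimension estimate on which they rest. The remaining proofs are in Section 6.

## 2. Deep Nets: Radialness and the Width of the First Layer

Let $d\ge2$ and $\sigma(t)=1/(1+e^{-t})$. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the uniform norm on the unit ball $\mathbb B^d$. Denote by $\mathcal H_{m,n}$ the set of nets
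$$
F(x)=\sum_{i=1}^n a_i\,\sigma(\theta_i\cdot\Phi(x)+b_i'),\qquad \Phi(x)=\big(\sigma(w_j\cdot x+b_j)\big)_{j=1}^m,
$$
with arbitrary real parameters. Denote by $\mathcal H_n$ the set of shallow sigmoid nets with $n$ neurons.

For $0<\alpha\le1$, let $U_\alpha$ consist of the radial functions with $\|f\|_\infty\le1$ and $|f(x)-f(x')|\le|x-x'|^\alpha$. Our test functions are $f_\omega(x)=\cos(\omega|x|^2)$. For $N\ge1$ they satisfy
$$
\tfrac14N^{-\alpha}f_\omega\in U_\alpha,\qquad 0\le\omega\le2N.\tag{2.1}
$$

**Definition 2.1.** Following [3], a DNO into a set $\mathcal H$ of nets is a linear operator $G$ on $C(\mathbb B^d)$ whose range lies in $\mathcal H$. Put
$$
\operatorname{dist}(U_\alpha,\mathcal H)=\sup_{f\in U_\alpha}\inf_{F\in\mathcal H}\|f-F\|_\infty,\qquad
\operatorname{lin}(U_\alpha,\mathcal H)=\inf_G\sup_{f\in U_\alpha}\|f-Gf\|_\infty .
$$

The first quantity describes ideally trained nets and is at most the second. We do not assume that the hidden weights of $Gf$ are independent of $f$.

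**Definition 2.2.** Let $0\le\gamma\le1\le R\le\infty$. A first layer of width $d$ is of *type* $(\gamma,R)$ if
$$
|\det(w_1,\dots,w_d)|\ge\gamma\,|w_1|\cdots|w_d|,\qquad \max_j|w_j|\le R .
$$
The corresponding nets form the set $\mathcal H^{\gamma,R}_{d,n}$. Throughout the paper,
$$
k=\begin{cases}\lceil d/2\rceil,&\gamma=0,\\ d,&\gamma>0,\end{cases}\qquad\quad L_N=\min\{R,\log N\}.
$$

Type $(0,\infty)$ imposes no restriction, so $\mathcal H^{0,\infty}_{d,n}=\mathcal H_{d,n}$. A layer with one neuron for each input coordinate has $\gamma=1$. Biases, second-layer weights and outer weights are never restricted.

The closest earlier lower bound is $\operatorname{dist}(U_\alpha,\mathcal H_n)\gtrsim n^{-\alpha/(d-1)}$. It comes from the work of Konovalov, Leviatan and Maiorov on ridge functions [13, 14]; see [6, Theorem 1] and [3, Lemma 3.2]. This bound and the depth separations in [2, 8] concern one hidden layer. They do not apply after a nonlinear first layer that may depend on the target and on the accuracy.

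A threshold between $d$ and $d+1$ is also known for universality when *every* hidden layer is narrow [10, 12]. That obstruction is topological and disappears when the second layer is wide. Indeed, Cheng, Wang and Wang [5] show that widths $(d,1)$ already give arbitrary accuracy for a specially designed discontinuous activation. To our knowledge, no dimension-dependent lower bound for radial functions was known for $\mathcal H_{d,n}$. Table 1 summarizes the comparison.

**Table 1.** Approximation of radial functions of smoothness $\alpha$.

| Reference | Nets | First of two hidden layers | Error |
|---|---|---|---|
| [6, 14] | shallow, trained | – | $\gtrsim n^{-\alpha/(d-1)}$ |
| [3] | DNO | width $3d$ | $\lesssim n^{-\alpha}$ |
| Theorem 3.1 | DNO | width $d+1$ | $\asymp n^{-\alpha}$ |
| Theorem 4.1 | trained, $d\ge3$ | width $d$, unrestricted | $\gtrsim n^{-\alpha/(\lceil d/2\rceil-1)}(\log n)^{-\alpha}$ |
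| Theorem 4.2 | DNO | width $d$, unrestricted | $\gtrsim n^{-\alpha/\lceil d/2\rceil}(\log n)^{-\alpha}$ |
| Theorem 4.2 | DNO | width $d$, $\gamma>0$, $R<\infty$ | $\asymp n^{-\alpha/d}$ |
| Theorem 4.2 | shallow, linear | – | $\asymp n^{-\alpha/d}$ |

## 3. Construction of a Deep-Net-Operator with $d+1$ First-Layer Neurons

Let $\mathbf u_0,\dots,\mathbf u_d$ be the vertices of a regular simplex inscribed in the unit sphere. Then $\sum_j\mathbf u_j=0$ and $\sum_j(\mathbf u_j\cdot x)^2=\frac{d+1}d|x|^2$. Taylor's formula gives, uniformly on $\mathbb B^d$,
$$
\mathcal Q_h(x):=\frac{2d}{(d+1)\sigma''(1)h^2}\sum_{j=0}^d\big(\sigma(1+h\,\mathbf u_j\cdot x)-\sigma(1)\big)=|x|^2+O(h).
$$
Fix $0<h\le1$ so that the error is at most $1/(2n^2)$. With $x_i=(i/n,0,\dots,0)$, define
$$
G_nf(x)=2f(0)\sigma(0)+\sum_{i=1}^{n-1}\big(f(x_i)-f(x_{i-1})\big)\,\sigma\big(n^3(\mathcal Q_h(x)-|x_i|^2)\big).\tag{3.1}
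$$
This is a DNO into $\mathcal H_{d+1,n}$ whose first-layer weights have norm at most one.

**Theorem 3.1.** *For $f\in U_\alpha$ we have $\|f-G_nf\|_\infty\le4n^{-\alpha}$. Moreover, $\operatorname{lin}(U_\alpha,\mathcal H_{m,n})\asymp n^{-\alpha}$ for every fixed $m\ge d+1$.*

The ingredients of (3.1) are classical. Economical sigmoid approximations of quadratic forms appear in [9, 11], and the staircase operator appears in [4]. The point of the construction is that no further neuron can be removed from its first layer, as we show next.

## 4. Limitations of Deep Nets with $d$ First-Layer Neurons

The first main result concerns one explicit function.

**Theorem 4.1.** *There are $c,N_0>0$, depending only on $d$ and $\gamma$, with the following property. Let $N\ge N_0$ be an integer, let $\Phi$ be of type $(\gamma,R)$, and let $\theta_i\in\mathbb R^d$ and $\sigma_i\in C(\mathbb R)$ be arbitrary. Then*
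$$
\Big\|f_N-\sum_{i=1}^n\sigma_i(\theta_i\cdot\Phi)\Big\|_\infty\le\frac14\quad\Longrightarrow\quad n\ge c\,(N/L_N)^{k-1}.\tag{4.1}
$$
*Consequently, for $k\ge2$ and $n\ge3$,*
$$
\operatorname{dist}(U_\alpha,\mathcal H^{\gamma,R}_{d,n})\ge c\,n^{-\alpha/(k-1)}L_n^{-\alpha}.\tag{4.2}
$$

By Theorem 3.1 and (2.1), one more first-layer neuron reduces the sufficient width in (4.1) to $64N$. For $\gamma>0$ the exponent $d-1$ in (4.1) is best possible. Indeed, $f_N$ is within $1/8$ of a polynomial of degree $O(N)$, which is a sum of $O(N^{d-1})$ ridge polynomials, and an affine image of $\Phi$ can approximate the identity.

For linear operators we gain a further power of $N$.

**Theorem 4.2.** *For $n\ge3$, with constants depending only on $d$ and $\gamma$,*
$$
c\,n^{-\alpha/k}L_n^{-\alpha}\le\operatorname{lin}(U_\alpha,\mathcal H^{\gamma,R}_{d,n})\le\operatorname{lin}(U_\alpha,\mathcal H_n)\le C\,n^{-\alpha/d}.\tag{4.3}
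$$
*In particular, for fixed $\gamma>0$ and $R<\infty$,*
$$
\operatorname{lin}(U_\alpha,\mathcal H^{\gamma,R}_{d,n})\asymp\operatorname{lin}(U_\alpha,\mathcal H_n)\asymp n^{-\alpha/d}.
$$

The order $n^{-\alpha/d}$ is that of linear approximation of all Lipschitz functions of exponent $\alpha$, radial or not. For shallow operators it improves the bound $n^{-\alpha/(d-1)}$. It also separates them from deep operators in the plane, where the earlier bound gives no separation.

**Corollary 4.1.** *Fix $m$. For $d\ge3$, the estimate $\operatorname{lin}(U_\alpha,\mathcal H_{m,n})\le n^{-\alpha+o(1)}$ holds if and only if $m\ge d+1$. For $d\ge5$, the same is true of $\operatorname{dist}(U_\alpha,\mathcal H_{m,n})$.*

**Remark 4.1.** The lower bounds use the class $U_\alpha$ only through (2.1). They therefore hold for radial Hölder balls of every order $\alpha>0$, with constants depending also on $\alpha$.

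**Remark 4.2.** We do not know whether $\lceil d/2\rceil$ can be replaced by $d$ when $\gamma=0$, or whether the logarithm is needed when $R=\infty$. In the dimensions omitted from Corollary 4.1, we exclude width $d$ only under the assumption $\gamma>0$, namely for DNOs with $d=2$ and for trained nets with $d=3,4$. For trained nets in the plane we obtain no separation.

## 5. Stepping Stone: Lower Bound for the Dimension of a Space of Derivatives

If $w_1,\dots,w_d$ are linearly independent, then $y=\Phi(x)$ is a coordinate system on $\mathbb R^d$, and second-layer neurons are ridge functions of $y$. For a homogeneous polynomial $P$ of degree $p$,
$$
P(\partial_y)\,g(\theta\cdot y)=P(\theta)\,g^{(p)}(\theta\cdot y).\tag{5.1}
$$
Thus the $y$-derivatives of any one order of a net span a space of dimension at most $n$. This is the classical catalecticant, or partial derivative, method [16]; see [18] for its use with neural nets. We need a version that survives a uniform error of constant size and holds uniformly in $\Phi$.

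**Theorem 5.1.** *There are $\delta\in(0,1)$ and $c,N_0>0$, depending only on $d$ and $\gamma$, with the following property. Let $\Phi$ be of type $(\gamma,R)$ with linearly independent weights, and let $N\ge N_0$. Then there are $D\ge c(N/L_N)^{k-1}$ homogeneous polynomials $P_1,\dots,P_D$ of a common degree such that*
$$
\dim\operatorname{span}\{P_i(\partial_y)F_\omega:\ 1\le i\le D,\ \omega\in\Omega\}\ge cD|\Omega|
$$
*whenever $\Omega$ is a set of integers in $[N,(1+\delta)N]$ and the real functions $F_\omega\in C^\infty(\mathbb R^d)$ satisfy $\|F_\omega-f_\omega\|_\infty\le1/3$.*

The proof works in charts on which $|x|^2$ is a convex function of $y$. In one chart, curvature spreads the spectrum of $f_\omega$ over many directions, and polynomials in $\partial_y$ distinguish them. Large first-layer weights make the charts small but numerous, and monomials then distinguish the charts.

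In the rest of this section, $c$, $C$ and the constants in $O(\cdot)$ depend only on $d$, $\gamma$ and the order of any derivative involved. Constants $C_\delta$ may also depend on $\delta$. We choose $\delta$ small, then a number $A$ large, and finally $N_0$ large.

The first lemma puts every first layer into a normal form. It is proved in Section 6.

**Lemma 5.1.** *There are numbers $0<\lambda_1\le\dots\le\lambda_k\le R$ and a smooth map $u\mapsto x(u)$ from the cube $\{|u|_\infty\le c\}\subset\mathbb R^k$ into $\mathbb B^d$ with the properties below. Call $j$ flat if $\lambda_j\le1$ and steep otherwise, and put*
$$
\epsilon_j=\min\{1,1/\lambda_j\},\qquad Q=|x(u)|^2,\qquad \kappa_j=\frac{\partial Q}{\partial u_j}(0).
$$

*(I) $\Phi(x(u))$ is an affine function of $Y=(Y_1,\dots,Y_k)$, where $Y_j=u_j$ for flat $j$ and $Y_j=-e^{-\lambda_ju_j}$ for steep $j$.*

*(II) The $u$-derivatives of $Q$ of each order are $O(1)$, and $\kappa_j\ge c$ if $j=1$ or $j$ is steep.*

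*(III) The Hessian $H$ of $Q$ with respect to $Y$ at $u=0$ satisfies $H\succeq c\operatorname{diag}(\epsilon_1,\dots,\epsilon_k)$.*

### 5.1. Charts

For $1\le j\le k$ set
$$
\nu_j=N\epsilon_j,\quad q_j=\lceil\nu_j/A\rceil,\quad \Theta_j=N^{A(1+A/\nu_j)},\quad \Lambda_j=\Theta_j^9,\quad M_j=\Big\lceil\frac{\delta}{\epsilon_j\log\Lambda_j}\Big\rceil .
$$
The numbers $\nu_j$ and $q_j$ are nonincreasing in $j$, and $\Theta_j$ is nondecreasing. Call $j$ *long* if $M_j>1$. Long indices are steep. From the identity
$$
\Big(1+\frac{\nu_j}A\Big)\frac{\delta}{\epsilon_j\log\Lambda_j}=\frac{\delta N}{9A^2\log N}=:K
$$
and from $\epsilon_j\ge1/R$, we obtain
$$
q_jM_j\ge\max\Big\{\frac K2,\frac N{AR}\Big\}\ \text{ for all }j,\qquad q_jM_j\le2K\ \text{ for long }j.\tag{5.2}
$$
Put $E=\lceil8kK\rceil$. Then $\sum_j4q_j(M_j-1)\le E\le N$.

Let $\lambda_*=\lambda_1$ if all indices are steep, and $\lambda_*=0$ otherwise. A *chart* is specified by a number $\varsigma\in[0,\delta]$ and an integer vector $\ell$ with $\ell_1=0$ and $0\le\ell_j<M_j$. Its coordinates $v\in\mathbb R^k$ are defined by
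$$
u_j=v_j\quad(j\text{ flat}),\qquad u_j=\epsilon_j\big(\ell_j\log\Lambda_j+\lambda_*\varsigma-\log(1-v_j)\big)\quad(j\text{ steep}).
$$
Then $Y$ is affine in $v$, and for every $j$,
$$
\partial_{Y_j}=e^{\lambda_*\varsigma}\Lambda_j^{\ell_j}\,\partial_{v_j}.\tag{5.3}
$$
Let $\mathcal B$ be the box on which $-2\Theta_j\le v_j\le5\delta$ for long $j$ and $|v_j|\le5\delta$ for the other $j$. The shifts $\epsilon_j(\ell_j\log\Lambda_j+\lambda_*\varsigma)$ lie in $[0,2\delta]$, and $\epsilon_j\log\Lambda_j<\delta$ for long $j$. Hence $u=O(\delta)$ on $\mathcal B$. We regard $Q$ and $F_\omega$ as functions of $v\in\mathcal B$ in each chart.

Put $\psi_j=\epsilon_j^{-1}\partial Q/\partial v_j$. This equals $\partial Q/\partial u_j$ for flat $j$ and $(1-v_j)^{-1}\partial Q/\partial u_j$ for steep $j$. On $|v|_\infty\le3\delta$, its derivatives of each order with respect to $v$ and to the shifts are therefore $O(1)$, and
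$$
\psi_j=\kappa_j+O(\delta),\qquad \partial_{v_i}\psi_j=H_{ij}/\epsilon_j+O(\delta).\tag{5.4}
$$

Let $r$ be the number of indices with $\nu_j>A$, so that $q_j=1$ for $j>r$. The value $r=0$ is allowed. Identify $\mathbb R^r$ with $\{v:v_j=0\text{ for }j>r\}$, and let $\|\cdot\|$ be the norm of
$$
\mathfrak H=L^2\big([0,\delta]\times\mathbb R^r,\ \delta^{-r-1}d\varsigma\,dv\big).
$$
Fix a smooth $a_0\ge0$ supported in $[-1,1]^r$ with integral one, and set $a(v)=a_0(v/\delta)$. If $r=0$, take $a=1$.

If index 1 is flat, then $r\ge1$ and $\partial Q/\partial v_1\ge c$. Otherwise $\partial Q/\partial\varsigma=\sum_j\epsilon_j\lambda_1\,\partial Q/\partial u_j\ge c$. In either case $Q\in[0,1]$ can serve as a variable of integration. Parseval's identity and one integration by parts give, respectively,
$$
\Big\|\mathbf 1_{|v|_\infty\le3\delta}\sum_{\omega\in\Omega}c_\omega e^{\mathrm i\omega Q}\Big\|^2\le C_\delta\sum_\omega|c_\omega|^2,\qquad
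\Big|\delta^{-r-1}\!\iint a\cos^2(\omega Q)\,d\varsigma\,dv-\frac12\Big|\le\frac{C_\delta}N.\tag{5.5}
$$
These estimates and the next three lemmas are uniform in $\ell$.

### 5.2. Estimates in one chart

The following filter has many vanishing moments but almost preserves the targets.

**Lemma 5.2.** *There is a real product measure $\mu=\mu_1\otimes\dots\otimes\mu_k$, supported in a box $I$ with $[-3\delta,3\delta]^k-I\subset\mathcal B$, that has the following properties.*

*(I) If $j=1$ or $j$ is long, then for every integer $|p|\le E$ the function $\xi_j^p\widehat\mu_j(\xi_j)$ is the Fourier transform of a measure of total variation at most $2\Theta_j^{|p|}$, supported in the $j$th side of $I$. For the other $j$, $\mu_j$ is the unit mass at $0$.*

*(II) In every chart, $|\mu*F_\omega-\cos(\omega Q)|\le2/5$ for $|v|_\infty\le3\delta$.*

**Proof.** Let $j=1$ or let $j$ be long, and put $h_j=\exp(\pi/(\kappa_j\nu_j))-1$. We first find an interval $I_j$ containing $0$ and $h_j$ such that
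$$
|P(h_j)-P(0)|\le\delta\max_{I_j}|P|\qquad\text{for all polynomials $P$ of degree at most }E.\tag{5.6}
$$
If $j$ is long, Markov's inequality gives (5.6) for $I_j=[0,2E^2h_j/\delta]$, which is contained in $[0,\Theta_j/2]$. If $j=1$ is not long, then (5.2) gives $\nu_1\ge AK/4$, so $Eh_1=O(1/A)$. Bernstein's inequality then gives (5.6) for $I_1=[-\delta,\delta]$.

Write $[h]$ for the unit mass at $h$. By (5.6) and the Hahn–Banach theorem, we can add to $\frac12([0]-[h_j])$ a real measure on $I_j$ of total variation at most $\delta$ so that the sum annihilates all polynomials of degree at most $E$. Convolve this sum $E$ times with the uniform probability density on $[0,N^{-3}]$, and call the result $\mu_j$. The supporting interval grows by at most $N^{-2}$, so the assertion about $I$ holds.

For $0\le p\le E$, the $p$th derivative of $\mu_j$ has total variation at most $2(2N^3)^p\le2\Theta_j^p$. Because of the vanishing moments, the first $E$ antiderivatives are supported in the same interval as $\mu_j$. Each integration multiplies the total variation by at most the length of that interval, which is at most $\Theta_j$. This proves (I).

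If $|v_j|\le3\delta$, replacing $v_j$ by $v_j-h_j$ decreases $u_j$ by $(1+O(\delta))\pi/(\kappa_jN)$. For steep $j$, this holds because $\log(1+th)/\log(1+h)$ lies between $1$ and $t$ for all $h,t>0$. Since $\partial Q/\partial u_j=\kappa_j+O(\delta)$ on $\mathcal B$, the phase $\omega Q$ decreases by $\pi+O(\delta)$. Hence the product of the measures $\frac12([0]-[h_j])$ reproduces $\cos(\omega Q)$ up to $O(\delta)$. The added measures contribute $O(\delta)$, and the smoothing contributes $O(1/N)$. Finally, $\mu$ has total variation at most $1+O(\delta)$, so $|\mu*(F_\omega-f_\omega)|\le\frac13+O(\delta)$. This proves (II). $\square$

We now construct multipliers that distinguish directions. Let $\mathsf T_p$ be the Chebyshev polynomial of degree $p$. Let $\beta=(\beta_2,\dots,\beta_k)$ range over the $D_0=q_2\cdots q_k$ integer vectors with $0\le\beta_j<q_j$. With $\xi$ dual to $v$, put
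$$
\eta_j=\frac{\xi_j}{\nu_j}-\kappa_j,\qquad \zeta_j=\delta\,\frac{\nu_1\xi_j}{\nu_j\xi_1},\qquad S_j=\Big(\frac{\sin(\pi\eta_j/\kappa_1)}{\pi\eta_j/\kappa_1}\Big)^2 .
$$
If $r\ge2$, define
$$
\chi=\prod_{j=1}^r\chi_j,\qquad \chi_j=\sum_{p=kq_j}^{2kq_j}\binom{2kq_j}{p}S_j^p(1-S_j)^{2kq_j-p},
$$
and let $\Pi$ be the Fourier projection onto $Z=\{\xi\in\mathbb R^r:\max_{j\le r}|\eta_j|\le\sqrt\delta\}$. The polynomials defining $\chi_j$ are those of maximally flat filters [7]. If $r\le1$, let $\chi=1$ and let $\Pi$ be the identity.

Let $T_\beta$ be the operator on $\mathfrak H$ with Fourier multiplier $\chi\prod_{j\ge2}\mathsf T_{\beta_j}(\zeta_j)$ in the variable $v$. Since $\beta_j=0$ for $j>r$, this involves only $\xi_1,\dots,\xi_r$. Put $\phi_\omega=ae^{\mathrm i\omega Q}\in\mathfrak H$.

**Lemma 5.3.** *(I) For all $\varrho_j>0$, the function $\chi\prod_{j\ge2}\mathsf T_{\beta_j}(\varrho_j\zeta_j)$ is bounded by $\prod_{j\ge2}\max\{1,\varrho_j\}^{q_j}$ and is the Fourier transform of a distribution supported in $[-\delta,\delta]^r$. In particular, $T_\beta$ is a self-adjoint contraction.*

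*(II) There is $\Gamma\in[2^{-k},1]$ such that*
$$
\|\phi_\omega-\Pi\phi_\omega\|=O(\sqrt\delta),\qquad \Big\|D_0^{-1}\sum_\beta T_\beta^2\phi_\omega-\Gamma\phi_\omega\Big\|=O(\sqrt\delta).
$$

**Proof.** Both assertions are trivial for $r\le1$, so let $r\ge2$. The number $\chi_j$ is the probability of at least $kq_j$ successes in $2kq_j$ independent trials with success probability $S_j$. A union bound and a first moment bound give
$$
0\le\chi_j\le\min\{1,4S_j\}^{kq_j},\qquad 1-\chi_j\le2(1-S_j)\le C\eta_j^2 .
$$
Since $S_1$ vanishes at $\xi_1=0$, we have $\min\{1,4S_1\}\le C|\xi_1|/\nu_1$. Also $\min\{1,4S_j\}\,|\xi_j|/\nu_j\le C$. For small $\delta$ it follows that
$$
\min\{1,4S_1\}\,\min\{1,4S_j\}\,\max\{1,2|\zeta_j|\}\le1,\qquad 2\le j\le r.
$$
The bound in (I) now follows from $|\mathsf T_p(t)|\le\max\{1,2|t|\}^p$ and $\sum_{j\ge2}q_j\le kq_1$.

The function $\chi_j$ is entire of exponential type $O(q_j/\nu_j)=O(1/A)$, which is less than $\delta$. The zero of $\chi_1$ at $\xi_1=0$ has order $2kq_1$ and removes all poles of the multiplier. The Paley–Wiener–Schwartz theorem completes the proof of (I).

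By (5.4), for $j\le r$,
$$
\|(-\mathrm i\nu_j^{-1}\partial_{v_j}-\kappa_j)\phi_\omega\|=O(\delta)+O\big(1/(A\delta)\big)=O(\delta).
$$
Plancherel's theorem gives the first estimate in (II). On $Z$ we have $\chi=1-O(\delta)$ and $\zeta_j=O(\delta)$. The identities $\mathsf T_0=1$ and $\mathsf T_p(t)^2+\mathsf T_{p+1}(t)^2=1+t\,\mathsf T_{2p+1}(t)$ give
$$
\frac1q\sum_{p<q}\mathsf T_p(t)^2=\frac{\lceil q/2\rceil}q+O(|t|),\qquad |t|\le1.
$$
So the multiplier of $D_0^{-1}\sum_\beta T_\beta^2$ equals $\Gamma+O(\delta)$ on $Z$, where $\Gamma=\prod_{j\ge2}\lceil q_j/2\rceil/q_j$. It lies in $[0,1]$ everywhere. The second estimate therefore follows from the first. $\square$

The next lemma is the step that uses curvature.

**Lemma 5.4.** *For all complex numbers $c_{\beta\omega}$,*
$$
\Big\|\sum_{\beta,\omega}c_{\beta\omega}T_\beta\Pi\phi_\omega\Big\|^2\le C_\delta\sum_{\beta,\omega}|c_{\beta\omega}|^2 .
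$$

**Proof.** For $r\le1$ this follows from (5.5). Let $r\ge2$. On $Z$ write $\xi=\xi_1\vartheta$, where $\vartheta_1=1$ and $\vartheta$ is determined by $\zeta=(\zeta_2,\dots,\zeta_r)\in[-1,1]^{r-1}$. Then $d\xi\le C_\delta\,\nu_2\cdots\nu_r\,d\xi_1\,d\zeta$.

On $Z$, the Fourier transform of the sum in the lemma is $\chi\sum_\omega c_\omega(\zeta)\widehat\phi_\omega(\xi)$, where $c_\omega(\zeta)=\sum_\beta c_{\beta\omega}\prod_j\mathsf T_{\beta_j}(\zeta_j)$. By Chebyshev orthogonality,
$$
\int_{[-1,1]^{r-1}}|c_\omega(\zeta)|^2d\zeta\le C\sum_\beta|c_{\beta\omega}|^2.
$$
It therefore suffices to prove that, for each such $\vartheta$ and each $g(t)=\sum_{\omega\in\Omega}c_\omega e^{\mathrm i\omega t}$ with $\sum|c_\omega|^2=1$,
$$
\int_0^\delta\!\int_{\mathbb R}\big|\widehat{a\,g(Q)}(\xi_1\vartheta)\big|^2d\xi_1\,d\varsigma\le\frac{C_\delta}{\nu_2\cdots\nu_r}.\tag{5.7}
$$
By the Fourier slice theorem and Plancherel's theorem, the left side equals $2\pi\int J(s)\,ds_2\cdots ds_r$, where $s_1$ is determined by $s\cdot\vartheta=0$ and
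$$
J(s)=\iint a(v+s)\,a(v)\,g(Q(v+s))\,\overline{g(Q(v))}\,dv\,d\varsigma .
$$
Only $|s|_\infty\le2\delta$ contributes. Put $\tilde s=(\epsilon_js_j)_{j=2}^r$. The definition of $Z$ gives
$$
\epsilon_1s_1=-\sum_{j=2}^r\big(\kappa_j/\kappa_1+O(\sqrt\delta)\big)\tilde s_j.\tag{5.8}
$$
Hence all $v$-derivatives of
$$
\Delta(v):=Q(v+s)-Q(v)=\sum_{j=1}^r\epsilon_js_j\int_0^1\psi_j(v+ts)\,dt
$$
are $O(|\tilde s|)$. For $2\le i\le r$ consider the vector fields
$$
X_i=\partial_{v_i}-\frac{\epsilon_i\psi_i}{\epsilon_1\psi_1}\partial_{v_1},\qquad X_i^0=\partial_{v_i}-\frac{\epsilon_i\kappa_i}{\epsilon_1\kappa_1}\partial_{v_1}.
$$
Their coefficients have bounded derivatives because $\epsilon_i\le\epsilon_1$, and $X_iQ=0$. By (5.4) and (5.8),
$$
X_i\Delta=\sum_{j=2}^rB_{ij}\tilde s_j+O(\sqrt\delta\,|\tilde s|),\qquad B_{ij}=\frac{H(X_i^0,X_j^0)}{\epsilon_j}.
$$
The entries of $B$ are bounded because all the numbers $H_{ij}/\epsilon_j$ are bounded. By Lemma 5.1(III), the matrix $(H(X_i^0,X_j^0))$ dominates $c\operatorname{diag}(\epsilon_2,\dots,\epsilon_r)$, so $\det B\ge c$. Thus $B^{-1}$ is bounded. For each $s$ there is consequently an $i$ with $|X_i\Delta|\ge c|\tilde s|$ on the whole domain of integration.

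Let $g_p(t)=\sum_\omega c_\omega(N/\mathrm i\omega)^pe^{\mathrm i\omega t}$. For $\tilde s\ne0$,
$$
g_p(Q(v+s))\,\overline{g(Q(v))}=\frac1{N\,X_i\Delta}\,X_i\Big[g_{p+1}(Q(v+s))\,\overline{g(Q(v))}\Big].
$$
When $N|\tilde s|\ge1$, use this identity to integrate by parts $r$ times. In all cases, the Cauchy–Schwarz inequality and (5.5) then give $|J(s)|\le C_\delta(1+N|\tilde s|)^{-r}$. Since $N\tilde s_j=\nu_js_j$, integration over $s_2,\dots,s_r$ yields (5.7). $\square$

### 5.3. Combining the charts

We separate the charts by monomials with quadratic exponential weights, a device familiar from Viro's patchworking [19].

**Proof of Theorem 5.1.** Let $\Xi$ be dual to $Y$, and put $E'=\sum_{j\ge2}\big(4q_j(M_j-1)+q_j-1\big)$. Define
$$
P_{\ell\beta}(\Xi)=\Xi_1^{E'}\prod_{j=2}^k\Lambda_j^{-2q_j\ell_j^2}\Big(\frac{\Xi_j}{\Xi_1}\Big)^{4q_j\ell_j}\,\mathsf T_{\beta_j}\Big(\frac{\delta\,\nu_1\Xi_j}{\Lambda_j^{\ell_j}\nu_j\Xi_1}\Big).
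$$
These are homogeneous polynomials of degree $E'$. Their number is $D=\prod_{j\ge2}q_jM_j$, which has the required size by (5.2). By Lemma 5.1(I), each $P_{\ell\beta}(\partial_Y)$ is induced by a homogeneous polynomial of degree $E'$ in $\partial_y$.

In the chart $(\ell',\varsigma)$, formula (5.3) reads $\Xi_j=e^{\lambda_*\varsigma}\Lambda_j^{\ell_j'}\xi_j$, and $P_{\ell'0}$ is a monomial in $\xi$. Its exponent in $\xi_j$ for $j\ge2$ is at most $E$, and is zero unless $j$ is long. Its exponent in $\xi_1$ is at most $E+\sum_{j\ge2}(q_j-1)$. Lemma 5.2(I) and the zero of $\chi_1$ therefore show that $\widehat\mu\chi/P_{\ell'0}$ is the Fourier transform of a distribution $\mathcal K_{\ell',\varsigma}$ supported in $I+[-\delta,\delta]^r$.

Define a linear map from smooth functions to $\bigoplus_{\ell'}\mathfrak H$ by
$$
(\mathcal LF)_{\ell'}(\varsigma,v)=\mathbf 1_{|v|_\infty\le2\delta}\,(\mathcal K_{\ell',\varsigma}*F)(v),\qquad v\in\mathbb R^r,
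$$
where the convolution is taken in the chart $(\ell',\varsigma)$. It involves only points of $\mathcal B$. Put
$$
V_{\ell\beta\omega}=\mathcal L\big(P_{\ell\beta}(-\mathrm i\partial_Y)F_\omega\big),
$$
and let $\mathcal V$ be the span of these vectors. Since $\mathcal L$ does not depend on $\ell,\beta,\omega$, it suffices to bound $\dim\mathcal V$ from below.

*Step 1: the vectors are bounded.* With $n_j=\ell_j-\ell_j'$, the component $\ell'$ of $V_{\ell\beta\omega}$ is obtained from $F_\omega$ by the multiplier
$$
\widehat\mu\,\chi\,\frac{P_{\ell\beta}}{P_{\ell'0}}
=\Big[\prod_{j\ge2}\Lambda_j^{-2q_jn_j^2}\Big]\Big[\widehat\mu\prod_{j\ge2}\Big(\frac{\xi_j}{\xi_1}\Big)^{4q_jn_j}\Big]\Big[\chi\prod_{j\ge2}\mathsf T_{\beta_j}(\Lambda_j^{-n_j}\zeta_j)\Big].\tag{5.9}
$$
By Lemma 5.2(I) and $\Theta_1\le\Theta_j$, the second factor is the transform of a measure on $I$ of total variation at most $C\prod\Theta_j^{8q_j|n_j|}$. By Lemma 5.3(I), the third factor defines an operator on $L^2$ of norm at most $\prod\Lambda_j^{q_j|n_j|}$. Its output on $|v|_\infty\le2\delta$ depends only on its input on $|v|_\infty\le3\delta$. Since $|F_\omega|\le4/3$ on $\mathcal B$ and $\Lambda_j=\Theta_j^9$, the component has norm at most
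$$
C\prod_{j\ge2}\Theta_j^{-q_j|n_j|}\le C\,2^{-\sum_j|n_j|}.
$$
Summation over $\ell'$ gives $\|V_{\ell\beta\omega}\|\le C$.

*Step 2: the vectors correlate with the test functions.* Let $\varphi_{\ell\beta\omega}$ equal $T_\beta\Pi\phi_\omega$ in the summand $\ell$ and zero in the others. In that summand put $\widetilde F_\omega=\mathbf 1_{|v|_\infty\le3\delta}\,\mu*F_\omega$. Lemma 5.2(II) and (5.5) give
$$
\|\widetilde F_\omega\|\le C,\qquad \operatorname{Re}\langle\widetilde F_\omega,\phi_\omega\rangle\ge\frac12-\frac25-\frac{C_\delta}N\ge\frac1{20}.
$$
By (5.9), the component $\ell$ of $V_{\ell\beta\omega}$ is $\mathbf 1_{|v|_\infty\le2\delta}T_\beta\widetilde F_\omega$. Moreover, $T_\beta\phi_\omega$ is supported in $|v|_\infty\le2\delta$. Lemma 5.3(II) thus yields
$$
\operatorname{Re}\sum_\beta\langle V_{\ell\beta\omega},\varphi_{\ell\beta\omega}\rangle
=\operatorname{Re}\Big\langle\widetilde F_\omega,\sum_\beta T_\beta^2\phi_\omega\Big\rangle+O(\sqrt\delta\,D_0)
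\ge\Big(\frac{\Gamma}{20}-O(\sqrt\delta)\Big)D_0\ge cD_0 .
$$

*Step 3: the dimension count.* By Lemma 5.4 and duality, $\sum_{\ell,\beta,\omega}|\langle e,\varphi_{\ell\beta\omega}\rangle|^2\le C_\delta$ for every unit vector $e$. Let $\Pi_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$. Summing over an orthonormal basis of $\mathcal V$ gives $\sum\|\Pi_{\mathcal V}\varphi_{\ell\beta\omega}\|^2\le C_\delta\dim\mathcal V$. Steps 1 and 2 and the Cauchy–Schwarz inequality now give
$$
cD|\Omega|\le\sum_{\ell,\beta,\omega}\big|\langle V_{\ell\beta\omega},\Pi_{\mathcal V}\varphi_{\ell\beta\omega}\rangle\big|\le C\,(D|\Omega|)^{1/2}(C_\delta\dim\mathcal V)^{1/2}.
$$
As $\delta$ and $A$ depend only on $d$ and $\gamma$, the theorem follows. $\square$

## 6. Proofs

The hidden weights of a DNO may vary with the target. The following lemma reduces the analysis to one set of weights.

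**Lemma 6.1.** *Let $F_{\mathbf p}$ be a sigmoid net of fixed architecture, whose parameter vector $\mathbf p$ ranges over an open set $\mathcal O\subset\mathbb R^{\tilde n}$. Suppose that these nets cover a nonempty open subset of a finite-dimensional space $V\subset C(\mathbb B^d)$. Then for some $\mathbf p\in\mathcal O$,*
$$
V\subset\operatorname{span}\{\partial F_{\mathbf p}/\partial\mathbf p_i:1\le i\le\tilde n\}.
$$
*In particular, a DNO into nets with $\tilde n$ parameters has rank at most $\tilde n$.*

**Proof.** The set $\{\mathbf p\in\mathcal O:F_{\mathbf p}\in V\}$ is the zero set of a real-analytic function, namely the squared $L^2$ distance from $F_{\mathbf p}$ to $V$. Every such zero set is a countable union of smooth submanifolds [1]. One of them is mapped by $\mathbf p\mapsto F_{\mathbf p}$ onto a set of positive measure in $V$. By Sard's theorem, the differential of this restricted map is onto $V$ at some point. The last assertion follows by applying this to the finite-dimensional subspaces of the range. $\square$

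**Proof of Theorem 3.1.** Let $j/n\le|x|\le(j+1)/n$ with $0\le j<n$. For $i\notin\{j,j+1\}$ we have $\big||x|^2-|x_i|^2\big|\ge n^{-2}$. The $i$th sigmoid in (3.1) is then within $e^{-n/2}$ of $\mathbf 1_{i\le j}$. Telescoping gives
$$
|G_nf(x)-f(x_j)|\le(2+ne^{-n/2})\,n^{-\alpha}\le3n^{-\alpha}.
$$
Radialness gives $|f(x)-f(x_j)|\le n^{-\alpha}$, and the upper bound follows.

For the lower bound, let $G$ be a DNO into $\mathcal H_{m,n}$ and put $\tilde n=m(d+1)+n(m+2)$. The continuous piecewise linear functions of $|x|$ with knots $i/\tilde n$ form a space of dimension $\tilde n+1$. By Lemma 6.1, this space contains an $f$ with $Gf=0$ and $\|f\|_\infty=\frac12\tilde n^{-\alpha}$. Since $|f(x)-f(x')|\le\tilde n^{-\alpha}\min\{1,\tilde n|x-x'|\}$, we have $f\in U_\alpha$. $\square$

**Proof of Theorem 4.1.** If the $w_j$ were linearly dependent, the approximant would be constant along a radius of $\mathbb B^d$, on which $f_N$ takes both values $\pm1$. So they are independent. Replace the $\sigma_i$ by smooth functions so that the error remains at most $1/3$. Theorem 5.1 with $\Omega=\{N\}$ and (5.1) then give (4.1).

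For (4.2), take $N=\lceil C_1n^{1/(k-1)}L_n\rceil$ with $C_1\ge1$. Then $L_N\le(3+\log C_1)L_n$, so for large $C_1$ the conclusion of (4.1) fails. Hence $f_N$ has distance at least $1/4$ from $\mathcal H^{\gamma,R}_{d,n}$, and (2.1) gives (4.2). $\square$

**Proof of Theorem 4.2.** We prove the three inequalities in (4.3) in order.

Take $\delta$ from Theorem 5.1 for type $(\gamma/2,2R)$. Let $N$ be a large integer, and let $\Omega$ consist of all integers in $[N,(1+\delta)N]$. Suppose that a DNO $G$ into $\mathcal H_{d,n}^{\gamma,R}$ has error at most $N^{-\alpha}/16$ on $U_\alpha$. By (2.1), the functions $F_\omega=Gf_\omega$ satisfy $\|F_\omega-f_\omega\|_\infty\le1/4$.

Let $V$ be their span. The elements of $V$ at distance less than $1/2$ from $f_N$ form a nonempty open subset. As in the previous proof, their first-layer weights are independent. Their parameters therefore lie in the open set
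$$
\mathcal O=\Big\{|\det(w_1,\dots,w_d)|>\frac\gamma2\prod_j|w_j|,\ \ \max_j|w_j|<2R\Big\}.
$$
Choose $\mathbf p\in\mathcal O$ by Lemma 6.1. Let $y=\Phi(x)$ be its first layer, and write $t_i=\theta_i\cdot y+b_i'$. Every $F_\omega$ is a linear combination of the $d(d+1)$ derivatives with respect to first-layer parameters and of the functions $\sigma(t_i)$, $\sigma'(t_i)$ and $y_j\sigma'(t_i)$.

A homogeneous operator $P(\partial_y)$ of degree $p$ maps the latter functions into the span of the $(d+2)n$ functions $\sigma^{(p)}(t_i)$, $\sigma^{(p+1)}(t_i)$ and $y_j\sigma^{(p+1)}(t_i)$. Theorem 5.1 thus gives
$$
c\,\delta ND\le(d+2)n+d(d+1)D .
$$
For large $N$ this forces $n\ge c'ND\ge c''(N/L_N)^k$. That is false for $N=\lceil C_1n^{1/k}L_n\rceil$ with $C_1$ large, which proves the first inequality.

Next, the map $\Psi_h(x)=\big((4\sigma(hx^{(j)})-2)/h\big)_{j=1}^d$ sends $\mathbb B^d$ into itself and tends uniformly to the identity as $h\to0$. If $G$ is a DNO into $\mathcal H_n$ and $0<h\le1$, then $f\mapsto(Gf)\circ\Psi_h$ is a DNO into $\mathcal H_{d,n}^{1,1}\subset\mathcal H^{\gamma,R}_{d,n}$. If $G$ has finite error, then by Lemma 6.1 the set $G(U_\alpha)$ is bounded in a finite-dimensional space, and so is equicontinuous. Letting $h\to0$ proves the second inequality.

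The third inequality follows from the standard construction in [15, 17]. Apply a linear Jackson operator of degree $q$ to $t\mapsto f(t,0,\dots,0)$, take the even part, and substitute $t=|x|$. This defines a linear operator into the $d$-variate polynomials of degree at most $q$, with error $O(q^{-\alpha})$ on $U_\alpha$.

This polynomial space has a basis consisting of functions $(\theta\cdot x)^p$, where $p\le q$ and $\theta$ belongs to a fixed set of $\binom{q+d-1}{d-1}$ directions. Choose $b$ with $\sigma^{(p)}(b)\ne0$ for all $p\le q$. Finite differences of the neurons $\sigma(b+jh\,\theta\cdot x)$, $0\le j\le q$, approximate every basis element arbitrarily well as $h\to0$. Substituting these approximants gives a DNO with $O(q^d)$ fixed neurons and error $O(q^{-\alpha})$. $\square$

**Proof of Corollary 4.1.** For $m<d$, every net is constant along some radius, so its error on $|x|^\alpha\in U_\alpha$ is at least $1/2$. For $m=d$, apply (4.3) and (4.2) with $(\gamma,R)=(0,\infty)$. Here $k\ge2$ when $d\ge3$, and $k-1\ge2$ when $d\ge5$. For $m\ge d+1$, apply Theorem 3.1. $\square$

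It remains to prove the normal form.

**Proof of Lemma 5.1.** Write $z_j(x)=w_j\cdot x+b_j$ and $\bar w_j=w_j/|w_j|$. Let $e_j$ be the unit vector with $w_i\cdot e_j=0$ for $i\ne j$ and $\lambda_j:=w_j\cdot e_j>0$. Then $\lambda_j\le|w_j|\le R$. We may replace any pair $(z_j,e_j)$ by $(-z_j,-e_j)$, since this changes $y_j$ into $1-y_j$.

*Step 1: the base point.* We find $\rho=\rho(d,\gamma)>0$ and a point $x_0$ with $|x_0|\le1/2$ such that, after such sign changes, at least $k$ indices satisfy
$$
e_j\cdot x_0\ge\rho,\qquad z_j(x_0)\ge\rho|w_j|.\tag{6.1}
$$

Suppose that $\gamma=0$, and let $x$ be uniformly distributed in the ball of radius $1/2$. Put $t=\bar w_j\cdot x$. Since $e_j\cdot\bar w_j>0$, the conditional expectation of $\operatorname{sgn}(e_j\cdot x)$ given $t$ is odd in $t$ and nonnegative for $t\ge0$. The function $\operatorname{sgn}z_j$ is nondecreasing in $t$. Pairing $t$ with $-t$ shows that the two signs agree with probability at least $1/2$. The slabs $|e_j\cdot x|<\rho$ and $|z_j|<\rho|w_j|$ have probability $O(\rho)$. The expected number of indices satisfying (6.1) up to a sign change is therefore at least $d/2-O(\rho)$. For small $\rho$ this exceeds $\lceil d/2\rceil-1$, so a suitable $x_0$ exists.

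Suppose that $\gamma>0$. The number $\bar w_j\cdot e_j$ is the distance from $\bar w_j$ to the span of the other weights, so it is at least $\gamma$ by Hadamard's inequality. Let $x^*$ maximize $\sum_j|z_j(x)|/|w_j|$ on the ball of radius $1/4$, and change signs so that all $z_j(x^*)\ge0$. Then $x^*$ also maximizes the affine function $\sum_jz_j(x)/|w_j|$. It is thus the vector of length $1/4$ in the direction of $\sum_j\bar w_j$, and $e_j\cdot x^*\ge\gamma/(4d)$. The point $x_0=x^*+\frac{\gamma}{8d^2}\sum_je_j$ satisfies (6.1) for every $j$, with $\rho=\gamma^2/(8d^2)$.

Label $k$ of these indices so that $\lambda_1\le\dots\le\lambda_k$, and restrict to the slice $x=x_0+\sum_{j\le k}t_je_j$. There $z_j=z_j(x_0)+\lambda_jt_j$ for $j\le k$, and the other $z_j$ are constant. Put $p_j=\sigma(z_j(x_0))$ and $\tau_j=2p_j-1$. By (6.1),
$$
\tau_j\ge c\min\{1,|w_j|\},\qquad 1-p_j\le\min\{\tfrac12,e^{-\rho\lambda_j}\}.\tag{6.2}
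$$

*Step 2: flat indices.* Define $s_j$ by $\sigma(z_j)=p_j+\lambda_jp_j(1-p_j)s_j$. For complex $s_j$ with $|\lambda_js_j|\le1/2$,
$$
t_j=\frac1{\lambda_j}\log\frac{1+\lambda_j(1-p_j)s_j}{1-\lambda_jp_js_j}=s_j+\tfrac12\lambda_j\tau_js_j^2+O(\lambda_j^2|s_j|^3).
$$
Let $u'=(u_j)_{j\text{ flat}}$ be real linear coordinates on the space of these $s_j$ for which
$$
|u'|^2=\Big|\sum_{j\text{ flat}}s_je_j\Big|^2+\sum_{j\text{ flat}}\lambda_j\tau_j|s_j|^2 .
$$
Since $\lambda_js_j=w_j\cdot\sum_is_ie_i$ and $\lambda_j\le1$, estimate (6.2) gives
$$
|\lambda_js_j|\le\min\{|w_j|,\tau_j^{-1/2}\}\,|u'|\le C\tau_j|u'|.
$$
For complex $|u'|\le c$ we therefore have $|t_j-s_j|\le\lambda_j\tau_j|s_j|^2\le|u'|^2$. Hence $\sum_{j\text{ flat}}t_je_j$ is holomorphic and uniformly bounded there.

If index 1 is flat, the vector $s=(1,0,\dots,0)$ has $|u'|\le\sqrt2$, and the derivative of $|x|^2$ along it at $x_0$ is $2e_1\cdot x_0\ge2\rho$. After a rotation of $u'$ we may therefore assume that $\kappa_1\ge\rho$.

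*Step 3: steep indices.* Define $u_j$ by $1-\sigma(z_j)=(1-p_j)e^{-\lambda_ju_j}$, that is,
$$
t_j=u_j+\frac1{\lambda_j}\log\frac{1-(1-p_j)e^{-\lambda_ju_j}}{p_j}.
$$
For complex $|u_j|\le\rho/2$, estimate (6.2) gives $|(1-p_j)e^{-\lambda_ju_j}|\le(1-p_j)^{1/2}\le2^{-1/2}$. So $t_j$ is holomorphic and uniformly bounded on this disc. Also $dt_j/du_j=1/p_j$ at $0$, whence $\kappa_j\ge2\rho$.

Assertion (I) holds by construction. Cauchy's estimates give the derivative bounds in (II). They also show that a cube of fixed size is mapped into $\mathbb B^d$.

*Step 4: the Hessian.* Along a straight line in $Y$ through the point $u=0$, every $\sigma(z_j)$ is affine. At that point, therefore, $\ddot t_j=\lambda_j\tau_j\dot t_j^2$, and
$$
H(\dot Y,\dot Y)=2\Big|\sum_j\dot t_je_j\Big|^2+2\sum_j(e_j\cdot x_0)\,\lambda_j\tau_j\,\dot t_j^2 .
$$
For steep $j$ we have $\lambda_j>1$ and $\tau_j\ge c$. By (6.1), the second sum thus controls $|\sum_{j\text{ steep}}\dot t_je_j|^2$. Moreover, $\dot t_j=\dot s_j$ for flat $j$ and $\dot t_j=\dot Y_j/(\lambda_jp_j)$ for steep $j$. It follows that
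$$
H(\dot Y,\dot Y)\ge c\Big(|\dot u'|^2+\sum_{j\text{ steep}}\lambda_j\dot t_j^2\Big)\ge c\sum_{j=1}^k\epsilon_j\dot Y_j^2 ,
$$
which is (III). $\square$
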